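\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\LOLP}{\mathsf{LOLP}}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Exp}[1]{\mathbb{E}\left[#1\right]}

\begin{document}

\title{A One-Step Proof of the Decay Rate\\ in Markovian Battery Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deulkar, Nair and Kulkarni showed that the loss of load probability of
a shared battery of size $B$ decays exponentially in $B$, at a rate
$\lambda$ no smaller than the worst of the users' individual rates. In
their model, the users have integer net generation driven by
independent irreducible finite Markov chains with a self-loop at every
state, and each user has a positive mean surplus and at least one
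deficit state. Their proof reduces the problem to a large deviations
theorem for finite buffer queues. We give a short direct proof under
the same assumptions. Stationarity over a single time step equates an
exponential moment of the unserved energy with $e^{-\lambda B}$ times a
moment of the spilled energy, and conservation of energy keeps the
latter moment away from zero. The only outside result needed is the
Perron--Frobenius theorem. The argument also places the loss of load
probability between two explicit constant multiples of
$e^{-\lambda B}$, for every $B$.
\end{abstract}

\section{Introduction}

Storage can make an intermittent source of energy reliable, but the
battery needed for this is often large and expensive. It is therefore
natural to ask how much storage is saved when several users pool one
battery. Deulkar, Nair and Kulkarni~\cite{DNK19} studied this question
using wind data, and explained their findings with a model in which the
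net generation (generation minus demand) of each user is driven by its
own finite Markov chain. They assume that the chains are independent,
irreducible and have self-loops, and that each user has positive drift
but sometimes runs a deficit. Their main theorem identifies the rate
$\lambda$ at which the \emph{loss of load probability} ($\LOLP$) decays
with the battery size $B$. It implies that pooling never brings this
rate below that of the worst user operating alone.

The purpose of this paper is to give a simpler proof of that theorem.
The proof in~\cite{DNK19} first compares the $\LOLP$ with the
probability of an empty battery, by a renewal reward argument. It then
interchanges generation and demand to obtain a finite buffer queue, and
quotes the large buffer asymptotics of such queues
from~\cite{Toomey98} and \cite[Section~6.5]{BigQueues}. The exponent
comes from this last, quoted, step.

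Our proof looks at \emph{one time slot} in steady state. In that slot,
an amount $L$ of demand goes unserved because the battery runs empty,
and an amount $W$ of energy is spilled because it fills up. For a
positive function $h$ of the background state $X$, which does not
depend on $B$, we have
\[
\Exp{h(X)\,(e^{\lambda L}-1)}
= e^{-\lambda B}\,\Exp{h(X)\,(1-e^{-\lambda W})}.
\]
The left side is comparable to the $\LOLP$. The expectation on the
right is comparable to $1$, since a finite battery must, on average,
spill the surplus that it receives. So the $\LOLP$ is comparable to
$e^{-\lambda B}$. The upper and lower bounds both come from this
equation, and we need no large deviations principle, change of measure,
stopping time or formula for the stationary distribution.

\subsection*{Related literature}

The reduction to a queue used in~\cite{DNK19} also appears
in~\cite{Sizing19}, for a continuous-time fluid battery, and
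in~\cite[Appendix~A]{Chadha19}. The first of these also uses
conservation of energy, to treat the case of negative drift.

Exponential martingale bounds for queues go back to
Kingman~\cite{Kingman64}; for exponential bounds with Markovian input,
see~\cite{Buffet94,Liu97}. Weighting the exponential by a
Perron--Frobenius eigenvector is a standard device in this literature,
as is the description of $\Lambda$ in Section~\ref{sec:Lambda} (see
also~\cite{BigQueues}). For finite buffers with Markovian arrivals,
Ciucu, Poloczek and Rizk~\cite{Ciucu19} bound the queue and loss
distributions by expressing tail events through orderings of stopping
times. Setting the one-step drift of an exponential test function to
zero is the starting point of the transform method of Hurtado-Lange and
Maguluri~\cite{HLM20}, surveyed in~\cite{Varma26}.

The closest argument to ours is that of Asmussen and
Pihlsg{\aa}rd~\cite{AP07}, for L\'evy processes reflected at two
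barriers, with an extension to Markov modulation. They combine the
Kella--Whitt martingale~\cite{KW92} with a conservation law to relate
the losses at the two barriers. The identity displayed above is a
discrete-time counterpart of that relation, and the idea behind it is
theirs. To obtain exact asymptotics, they go on to express the boundary
terms through the stationary distribution and to compute their limits;
see also~\cite{PS11}. Our observation is that, in the model
of~\cite{DNK19}, the boundary terms need not be evaluated at all. Their
ranges and the mean spill already determine the decay rate.

\section{Methods: Balancing unserved and spilled energy}

We recall the model of~\cite{DNK19}, state the result, and derive it
from the balance identity. The one lemma that we need, which concerns
the background chain alone, is proved at the end of the section.

\subsection{Notation}

We write $x^+=\max(x,0)$ and $[x]_{[0,B]}=\min(x^+,B)$. Functions on a
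finite set are treated as column vectors and distributions as row
vectors. The all-ones vector is $\mathbf{1}$.

\subsection{Model}

There are $N$ users. User $i$ has a stationary irreducible Markov chain
$\{X_i(k)\}_{k\in\mathbb{Z}}$ on a finite set $S_i$, with transition
matrix $P_i$, and has net generation $r_i(X_i(k))\in\mathbb{Z}$ in
slot~$k$. The $N$ chains are independent, and each drift
$\Delta_i:=\Exp{r_i(X_i(0))}$ is positive. As in~\cite{DNK19}, we also
assume the following for every~$i$.
\begin{enumerate}
\item[A1.] $P_i(s,s)>0$ for all $s\in S_i$.
\item[A2.] $r_i(s)<0$ for some $s\in S_i$.
\end{enumerate}

Let $X(k)=(X_1(k),\dots,X_N(k))$. This is a Markov chain on
$S=\prod_i S_i$, whose transition matrix we denote by $P$ and whose
stationary distribution we denote by $\pi$. It is irreducible, because
A1 makes every sufficiently high power of each $P_i$ strictly positive.
Put
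\[
r(s):=\sum_{i=1}^N r_i(s_i),\qquad
\Delta:=\sum_{s\in S}\pi(s)r(s)=\sum_{i=1}^N\Delta_i>0,\qquad
R:=\max_{s\in S}|r(s)|.
\]
By A1 and A2, there is a state $s^*\in S$ with
\begin{equation}
\label{eq:deficit}
r(s^*)\le -1 \quad\text{and}\quad P(s^*,s^*)>0.
\end{equation}

The users share a battery of size $B\in\mathbb{N}$. Its occupancy
$b(k)\in\{0,\dots,B\}$ obeys
\begin{equation}
\label{eq:battery}
b(k+1)=\left[b(k)+r(X(k))\right]_{[0,B]}.
\end{equation}

\subsection{Loss of load probability}

The pair $(b(k),X(k))$ is a finite Markov chain, and we run it in
steady state. (The proof applies to any stationary distribution of this
chain, so we need not discuss uniqueness.) Writing
$(b,X)=(b(0),X(0))$, define
\[
\LOLP:=\prob{b+r(X)<0}.
\]

\subsection{Decay rate and its scaling}

Let $U_k:=-\sum_{j=1}^k r(X(-j))$ be the net demand over $k$ slots, and
let
\begin{equation}
\label{eq:lambda}
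\Lambda(\theta):=\lim_{k\to\infty}\frac{\log\Exp{e^{\theta U_k}}}{k},
\qquad
\lambda:=\sup\{\theta>0:\ \Lambda(\theta)<0\}.
\end{equation}
We show in Section~\ref{sec:Lambda} that the limit exists for every
real~$\theta$.

\begin{theorem}
\label{thm:main}
Let the chains $X_i(\cdot)$ be independent, finite and irreducible,
with integer net generation and $\Delta_i>0$, and let A1 and A2 hold.
Then $\lambda\in(0,\infty)$, and there is a constant $\kappa\ge1$,
depending only on $P$ and $r$, such that for every $B\in\mathbb{N}$,
\begin{equation}
\label{eq:bounds}
\frac{\Delta}{\kappa R}\,e^{-\lambda(B+R)}
\ \le\ \LOLP\ \le\
\frac{\kappa}{e^{\lambda}-1}\,e^{-\lambda B}.
\end{equation}
In particular,
\begin{equation}
\label{eq:rate}
\lim_{B\to\infty}\frac{\log\LOLP}{B}=-\lambda.
\end{equation}
\end{theorem}

The limit~\eqref{eq:rate}, together with $\lambda\in(0,\infty)$, is
Theorem~1 of~\cite{DNK19}. The bounds~\eqref{eq:bounds} say slightly
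more: for a fixed set of users, the smallest battery with
$\LOLP\le\epsilon$ has size $\lambda^{-1}\log(1/\epsilon)+O(1)$ as
$\epsilon\downarrow0$.

The economy of scale now follows as in~\cite[Corollary~1]{DNK19}. Let
$\Lambda_i$ and $\lambda_i$ be the quantities in~\eqref{eq:lambda} for
user $i$ alone.

\begin{corollary}
\label{cor:scale}
Under the assumptions of Theorem~\ref{thm:main},
$\lambda\ge\min_{1\le i\le N}\lambda_i$.
\end{corollary}

\begin{proof}
Each $\Lambda_i$ vanishes at $0$ and is convex, being a limit of scaled
cumulant generating functions. Hence $\Lambda_i<0$ on $(0,\lambda_i)$.
Independence gives $\Lambda=\sum_i\Lambda_i$, so $\Lambda<0$ on
$(0,\min_i\lambda_i)$.
\end{proof}

It remains to prove Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:main}}

We use the following standard fact, which does not involve the battery.
Its proof is in Section~\ref{sec:Lambda}.

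\begin{lemma}
\label{lem:h}
We have $\lambda\in(0,\infty)$, and there is a function
$h:S\to(0,\infty)$ such that
\begin{equation}
\label{eq:h}
\sum_{s'\in S}P(s,s')\,e^{-\lambda r(s')}\,h(s')=h(s)
\qquad(s\in S).
\end{equation}
\end{lemma}

Scale $h$ so that $\min h=1$, and set $\kappa:=\max h$. Let
\[
z:=b+r(X),\qquad L:=(-z)^+,\qquad W:=(z-B)^+.
\]
The unserved energy $L$ and the spilled energy $W$ are integers in
$[0,R]$, and $\LOLP=\prob{L\ge1}$. By~\eqref{eq:battery},
$b(1)=b+r(X)+L-W$. Since $\Exp{b(1)}=\Exp{b}$, it follows that
\begin{equation}
\label{eq:spill}
\Exp{W}=\Delta+\Exp{L}\ge\Delta.
\end{equation}

Next, $b(1)$ is a function of $(b,X)$, and given $(b,X)$ the state
$X(1)$ has distribution $P(X,\cdot)$. Using first stationarity and
then~\eqref{eq:h}, we get
\[
\Exp{h(X)\,e^{-\lambda z}}
=\Exp{h(X(1))\,e^{-\lambda r(X(1))}\,e^{-\lambda b(1)}}
=\Exp{h(X)\,e^{-\lambda b(1)}}.
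\]
The difference $e^{-\lambda z}-e^{-\lambda b(1)}$ equals
$e^{\lambda L}-1$ if $z<0$, equals
$-e^{-\lambda B}(1-e^{-\lambda W})$ if $z>B$, and vanishes otherwise.
Therefore
\begin{equation}
\label{eq:balance}
\Exp{h(X)\,(e^{\lambda L}-1)}
=e^{-\lambda B}\,\Exp{h(X)\,(1-e^{-\lambda W})}.
\end{equation}

The left side of~\eqref{eq:balance} is at least
$(e^{\lambda}-1)\,\LOLP$, and the right side is at most
$\kappa e^{-\lambda B}$. This is the upper bound in~\eqref{eq:bounds}.

In the other direction, the left side is at most
$\kappa(e^{\lambda R}-1)\,\LOLP$. By concavity,
$1-e^{-\lambda W}\ge(1-e^{-\lambda R})W/R$, so by~\eqref{eq:spill} the
right side is at least $e^{-\lambda B}(1-e^{-\lambda R})\Delta/R$.
Dividing by $\kappa(e^{\lambda R}-1)$ gives the lower bound
in~\eqref{eq:bounds}. Taking logarithms in~\eqref{eq:bounds}
yields~\eqref{eq:rate}. \hfill$\square$

\subsection{Characterization of $\Lambda(\cdot)$ and proof of
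Lemma~\ref{lem:h}}
\label{sec:Lambda}

We use the Perron--Frobenius theorem in the following form
\cite[Chapter~1]{Seneta81}: a nonzero irreducible nonnegative matrix
has, up to scaling, exactly one nonnegative right eigenvector, and both
this vector and its eigenvalue are strictly positive. Apply it to
$M_\theta(s,s'):=P(s,s')e^{-\theta r(s')}$, for $\theta\in\mathbb{R}$,
to obtain
\[
M_\theta h_\theta=\rho_\theta h_\theta,\qquad \pi h_\theta=1.
\]
In particular $h_0=\mathbf{1}$. Multiplying on the left by $\pi$ and
using $\pi P=\pi$ gives
\begin{equation}
\label{eq:rho}
\rho_\theta=\sum_{s\in S}\pi(s)\,h_\theta(s)\,e^{-\theta r(s)}.
\end{equation}

Both $h_\theta$ and $\rho_\theta$ are continuous in $\theta$. Indeed,
$h_\theta$ lies in the compact set $\{v\ge0:\pi v=1\}$. If
$\theta_n\to\theta$ and $h_{\theta_n}\to v$, then $\rho_{\theta_n}$
converges by~\eqref{eq:rho}, so $v$ is an eigenvector of $M_\theta$,
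and uniqueness forces $v=h_\theta$.

By stationarity, $\Exp{e^{\theta U_k}}=\pi M_\theta^k\mathbf{1}$. This
lies between $\rho_\theta^k/\max h_\theta$ and
$\rho_\theta^k/\min h_\theta$, because
$\pi M_\theta^k h_\theta=\rho_\theta^k$. Hence $\Lambda(\theta)$ exists
and equals $\log\rho_\theta$.

As $\theta\downarrow0$, we have $h_\theta\to\mathbf{1}$, so
by~\eqref{eq:rho},
\[
\frac{\rho_\theta-1}{\theta}
=\sum_{s\in S}\pi(s)\,h_\theta(s)\,\frac{e^{-\theta r(s)}-1}{\theta}
\ \longrightarrow\ -\Delta<0.
\]
Thus $\rho_\theta<1$ for small $\theta>0$. On the other hand, row $s^*$
of the eigenvector equation and~\eqref{eq:deficit} give
$\rho_\theta\ge P(s^*,s^*)e^{\theta}$ for $\theta>0$, which exceeds $1$
for large $\theta$. So $\lambda=\sup\{\theta>0:\rho_\theta<1\}$ lies in
$(0,\infty)$, and $\rho_\lambda=1$ by continuity. The function
$h=h_\lambda$ then satisfies~\eqref{eq:h}. \hfill$\square$

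\section{Concluding Remarks}

Independence between users plays almost no role in the proof of
Theorem~\ref{thm:main}. The proof uses only that $X(\cdot)$ is a finite
irreducible chain, that $r$ is integer valued with $\Delta>0$, and that
some state satisfies~\eqref{eq:deficit}. The theorem therefore holds
for dependent users whose joint chain has these properties.
Independence is what gives Corollary~\ref{cor:scale}.

The constants in~\eqref{eq:bounds} do not depend on $B$, but they may
depend on $N$. In one case the upper bound is uniform in $N$. If each
user's background process is i.i.d.\ in time, then all rows of $P$ are
equal, so $h$ is constant and $\kappa=1$. For any number of independent
users satisfying our assumptions, with $\lambda_i\ge\lambda_0>0$ for
all $i$, we then have
$\LOLP\le e^{-\lambda_0B}/(e^{\lambda_0}-1)$ for every $B$.

The authors of~\cite{DNK19} also ask for exact asymptotics. These would
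require the limiting behavior of the two expectations
in~\eqref{eq:balance}, which we have only bounded, and we do not obtain
them here.

\end{document}
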